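# On the Hidden Convexity of Discrete Harmonic Mappings of a Disk: Bounded Singular Values and a Free-Boundary Tutte Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Most mappings used in geometry processing are piecewise linear, and one wants them to be locally injective and of bounded distortion. Neither requirement is convex. Levi and Weber found a change of variables that removes the nonconvexity for smooth planar harmonic mappings, and asked whether the underlying properties survive on meshes. We give exact results for triangulated disks with positive Laplacian weights and a free boundary. An *immersion* is an orientation-preserving piecewise linear mapping that is locally injective in the interior.

For a planar mesh whose rest shape is harmonic, we show that the harmonic immersions with singular values in $[\sigma,\Sigma]$, modulo rigid motions, are homeomorphic to a convex set. A single homeomorphism, defined by a flow, serves all bounds. For any disk mesh, flat or curved, in which no interior edge joins two boundary vertices, we prove a Tutte theorem with a free boundary. Pinning one triangle and minimizing an energy from an explicit cone of boundary spring energies always yields an immersion, and every harmonic immersion arises this way. A second linear construction gives flip-free morphs between any two immersions of such a mesh.

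**Keywords:** discrete harmonic mappings, bounded distortion, Tutte embedding, total positivity

## 1 Introduction

Deformation, parameterization and morphing all require a mapping of a triangle mesh that flips no triangle and distorts none too much. The main tool with a guarantee is Tutte's theorem. It needs only a linear solve, but it forces the boundary onto a convex polygon. Once the boundary is released, the valid mappings form a nonconvex set, and algorithms search either locally or within a convex part of it.

Levi and Weber [2016] showed that for smooth harmonic mappings of a simply-connected planar domain, the nonconvexity comes from the choice of variables. Their construction takes logarithms and exponentials of holomorphic functions. Discrete harmonic functions have no such algebra, and Levi and Weber left the passage to meshes and curved surfaces open.

A small example suggests what can replace the algebra. Take four triangles around a vertex that is the average of its neighbors $x_1,\dots,x_4\in\mathbb C$. Pin that vertex at $0$, and set $x_1=1$, $x_2=i$ and $x_3=y$, so that $x_4=-1-i-y$. All triangles are positively oriented exactly when
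$$\operatorname{Re}y<0,\qquad \operatorname{Im}y>-1,\qquad \operatorname{Im}y>\operatorname{Re}y .$$
Put springs of zero rest length on the five unpinned edges. These edges collapse at $y=i,\ 0,\ -\frac{1+i}2,\ -1-i$ and $-2-i$. All five points lie on the boundary of the valid region. The equilibrium is a weighted average of them, so it is valid for every choice of positive stiffnesses.

With many free vertices the valid region need not be convex, but the conclusion persists. The reason is that along the boundary, the differences of a discrete harmonic function obey the same bound on sign changes as a trigonometric polynomial. From this bound we derive three results.

1. On a planar mesh with a harmonic rest shape, a change of variables turns the logarithms of the extreme singular values of a harmonic immersion into the extreme strains of *linear* elasticity. All two-sided bounds on singular values become convex at once (Theorem 5).
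2. On a mesh in which no interior edge joins two boundary vertices, a linear solve maps a convex cone of boundary springs *onto* the harmonic immersions with one triangle pinned (Theorem 10).
3. On the same meshes, two linear solves turn any positive angles with the right sums into a harmonic immersion (Theorem 11).

None of these requires a fine mesh, well-shaped triangles or symmetric weights.

## 2 Related Work

In the smooth setting, Chen and Weber [2015] showed that the distortion of a locally injective planar harmonic mapping is controlled on the boundary. Levi and Weber [2016] used this for their convex characterization, and Chien et al. [2016a] used it for interpolation. Proposition 6 and Theorem 5 are mesh counterparts for bounds on singular values, with different proofs. On meshes, Lipman [2012] selects convex subsets of the bounded distortion space. Chien et al. [2016b] make the bounds convex in the metric, but flatness then becomes a nonconvex constraint.

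The theorem of Tutte [1963] and Floater [2003a] treats a fixed convex boundary. For a nonconvex boundary, Gortler et al. [2006] and Kovalsky et al. [2020] give boundary conditions that decide whether a *given* harmonic mapping is injective. They do not parameterize the mappings that pass the test. Bright et al. [2017] and Hefetz et al. [2019] enforce related conditions by convexification or iteration. Kaushik and Aigerman [2026] recently proved a Tutte-like theorem for flows on spheres.

Linear free-boundary flattening methods [Lévy et al. 2002; Zayer et al. 2007; Sawhney and Crane 2017] can flip triangles. Angle-based flattening [Sheffer and de Sturler 2001] obtains validity through nonlinear constraints. For a fixed convex boundary, the space of embeddings is known to be contractible and to admit explicit morphs [Bloch et al. 1984; Floater and Gotsman 1999; Luo 2019].

Several of our tools are borrowed. Counting sign changes around vertices follows Banchoff [1970] and Gortler et al. [2006]. Total positivity of planar networks appears in [Curtis et al. 1998], and maximum principles for discrete gradients appear in [Chelkak et al. 2023]. The spring energy is modeled on Szegő's extremal problem for orthogonal polynomials [Szegő 1939].

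The closest work in method is that of Galashin [2024]. He describes origami crease patterns by planes of prescribed winding in a totally nonnegative subspace and its complement, and he produces such planes by intersecting with auxiliary positive subspaces. Lemma 14 is a winding criterion of this kind. In Theorem 10 the auxiliary subspace comes from the mesh itself through a sparse energy.

## 3 Background

This section fixes notation and states the results that we quote.

**Meshes and harmonic functions.** Let $M$ be an oriented simplicial disk with $F$ triangles, $V_{\rm int}$ interior vertices, and boundary vertices $b_1,\dots,b_n$ in clockwise order. Euler's formula gives
$$F=2V_{\rm int}+n-2. \tag{1}$$
A *chord* is an interior edge with both ends on the boundary.

For each interior vertex $x$, fix weights $w_{xy}>0$ on its neighbors, with sum $1$. A function $u$, linear on each triangle, is *harmonic* if $u(x)=\sum_y w_{xy}u(y)$ at all interior vertices. Boundary values extend uniquely to a harmonic function. Hence the space $W$ of real harmonic functions modulo constants has dimension $n-1$. A *mapping* is a complex-valued function, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product on $\mathbb C$.

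**Definition 1 (Immersion).** *A mapping is an immersion if every image triangle is positively oriented and the image angles sum to $2\pi$ at every interior vertex.*

Suppose that no triangle degenerates along a continuous family of mappings. Then the orientations and the interior angle sums stay constant. So if one member is an immersion, all are.

We use two classical facts. If $M$ has no chords and its boundary is mapped to a positively oriented strictly convex polygon, then the harmonic extension is an embedding, called a *Tutte embedding* [Tutte 1963; Floater 2003a]. Also, every immersion is harmonic for its mean value weights, which are positive and depend continuously on it [Floater 2003b].

**Rays.** A *corner* is a triangle with a chosen vertex $x$. A *ray* $r$ of that corner is a segment from $x$ to a point $p$ of the opposite edge. We write $du(r)=u(p)-u(x)$.

Let $N$ be the number of corners at boundary vertices. Sweep the rays at $b_1$ counterclockwise, from the edge $b_1b_n$ to the edge $b_1b_2$. Then sweep the rays at $b_2$, and so on. Spending unit time in each corner, with $p$ moving uniformly, gives rays $r(t)$ for $0\le t\le N$.

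**Definition 2 (Ray curve).** *The ray curve of a function or mapping $u$ is $\lambda_u(t)=(-1)^j\,du(r(t))$, where $r(t)$ starts at $b_j$. It is extended to $\mathbb R$ by $\lambda_u(t+N)=(-1)^n\lambda_u(t)$.*

The ray curve is continuous and piecewise linear, with $\lambda_u(0)=u(b_1)-u(b_n)$. For harmonic $u$, it vanishes identically only if $u$ is constant.

**Angles and phases.** Let $\mathcal A$ be the convex set of assignments of positive angles to corners that sum to $\pi$ in each triangle and to $2\pi$ at each interior vertex. A *phase* $\varphi$ assigns an element of $\mathbb R/2\pi\mathbb Z$ to every ray, so that:

- it increases continuously and strictly as a ray turns counterclockwise about its vertex;
- it changes by $\pi$ when an edge is reversed;
- its increments over the corners form an element of $\mathcal A$.

An immersion $f$ has the phase $\arg df(r)$. Every $\theta\in\mathcal A$ also gives a phase, up to a constant. To obtain it, draw each triangle with the angles $\theta$, and rotate the triangles so that the two copies of each shared edge point the same way. The angle sums make this consistent on a disk.

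Along the ray curve, $\varphi(t)$ denotes a continuous real lift of $\varphi(r(t))+j\pi$. It is strictly increasing, and (1) gives
$$\varphi(t+N)=\varphi(t)+(n-2)\pi. \tag{2}$$
For the phase of an immersion $f$ we have $\lambda_f=|\lambda_f|e^{i\varphi}$.

### 3.1 Total Nonnegativity

For a real vector $c$, let $\operatorname{var}(c)$ be its number of sign changes, ignoring zeros. Let $\overline{\operatorname{var}}(c)$ be the largest number obtainable by giving signs to the zeros. For a $d$-dimensional subspace $U\subset\mathbb R^m$, the following are equivalent ([Gantmacher and Krein 1950]; see [Karp 2017], Section 1).

- **(T1)** $\operatorname{var}(u)\le d-1$ for all $u\in U$.
- **(T2)** The nonzero $d\times d$ minors of a basis matrix of $U$ all have the same sign.
- **(T3)** $\overline{\operatorname{var}}(c)\ge d$ for all nonzero $c\in U^\perp$.

## 4 Convex Harmonic Characterization on Planar Meshes

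In this section $M$ has a *rest shape* $f_0$, which we assume to be a harmonic immersion. Any planar disk mesh with its mean value weights qualifies, and chords are allowed. Choose coordinates with $f_0(b_n)=0$ and $f_0(b_1)=1$.

On each triangle, take Wirtinger derivatives with respect to $z=f_0$. The extreme singular values of an immersion $f$, over all triangles $T$, are
$$\Sigma_f=\max_T\big(|f_z|+|f_{\bar z}|\big),\qquad \sigma_f=\min_T\big(|f_z|-|f_{\bar z}|\big).$$

**Definition 3 ($\mathcal{BD}$ space).** *Let $X$ be the set of harmonic immersions with $f(b_n)=0$ and $f(b_1)>0$, a normalization that removes rigid motions. For $0<\sigma\le\Sigma$, let $\mathcal{BD}(\sigma,\Sigma)$ consist of those $f\in X$ with $\sigma\le\sigma_f$ and $\Sigma_f\le\Sigma$.*

For a displacement $\delta$, the extreme principal strains of linear elasticity are
$$e_+(\delta)=\max_T\big(\operatorname{Re}\delta_z+|\delta_{\bar z}|\big),\qquad e_-(\delta)=\min_T\big(\operatorname{Re}\delta_z-|\delta_{\bar z}|\big).$$
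The first is convex and the second is concave.

**Definition 4 ($\mathcal H$ space).** *Let $L\cong\mathbb R^{2n-3}$ be the vector space of harmonic mappings with $\delta(b_n)=0$ and $\delta(b_1)\in\mathbb R$. Let $\mathcal H(\sigma,\Sigma)\subset L$ be the convex set defined by*
$$|\delta_{\bar z}|\le\ln\Sigma-\operatorname{Re}\delta_z,\qquad |\delta_{\bar z}|\le\operatorname{Re}\delta_z-\ln\sigma\qquad\text{on every triangle.}$$

Our first main theorem is proved in Appendix B.

**Theorem 5.** *There is a homeomorphism $\mathcal F:X\to L$ such that*
$$\ln\Sigma_f=e_+(\mathcal Ff),\qquad \ln\sigma_f=e_-(\mathcal Ff)\qquad\text{for all }f\in X. \tag{3}$$
*In particular, $\mathcal F$ maps $\mathcal{BD}(\sigma,\Sigma)$ onto $\mathcal H(\sigma,\Sigma)$ for all bounds simultaneously.*

The proof rests on two propositions, also proved in Appendix B. Write $\rho_f(t)=|\lambda_f(t)|/|\lambda_{f_0}(t)|$ for the stretch of a boundary ray.

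**Proposition 6 (Boundary principle).** *Every harmonic immersion $f$ satisfies $\Sigma_f=\max_t\rho_f(t)$ and $\sigma_f=\min_t\rho_f(t)$.*

**Proposition 7 (Feasibility).** *Let $f$ be a harmonic immersion with $\sigma_f<\Sigma_f$. Then some harmonic mapping $\delta$ satisfies*
$$\langle\lambda_f,\lambda_\delta\rangle<0\ \text{ wherever }\rho_f=\Sigma_f,\qquad \langle\lambda_f,\lambda_\delta\rangle>0\ \text{ wherever }\rho_f=\sigma_f. \tag{4}$$

Thus a harmonic immersion never locks. However many constraints are active, both bounds can be improved at once, in a direction described by linear inequalities.

**Corollary 8.** *Among harmonic immersions, the only local minima of $\Sigma_f/\sigma_f$ are the similar copies of $f_0$. Any $g_0,g_1\in X$ are joined by a path $g_s\in X$ with*
$$\Sigma_{g_s}\le\Sigma_{g_0}^{1-s}\Sigma_{g_1}^{s},\qquad \sigma_{g_s}\ge\sigma_{g_0}^{1-s}\sigma_{g_1}^{s}.$$

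*Proof.* By (3), shrinking $\mathcal Ff$ toward $0$ decreases $\Sigma_f/\sigma_f$ unless this ratio is $1$. For the path, take $g_s=\mathcal F^{-1}\big((1-s)\mathcal Fg_0+s\mathcal Fg_1\big)$. $\square$

## 5 Convex Spring Characterization

If only local injectivity is required, a linear solve suffices and the mesh may be curved. Its geometry enters only through the choice of weights. In this section and the next, $M$ has no chords. Any mesh can be brought to this form by splitting each chord at its midpoint.

**Definition 9 ($\mathcal S$ space).** *Let $\mathcal S$ be the convex cone of assignments $\omega$ of a symmetric positive definite $2\times2$ matrix $\omega^c$ with positive entries to each boundary corner $c$. If $e_c,e'_c$ are the two edges leaving the vertex of $c$, the energy of a mapping is*
$$E_\omega(f)=\sum_c\Big(\omega^c_{11}|df(e_c)|^2+2\omega^c_{12}\langle df(e_c),df(e'_c)\rangle+\omega^c_{22}|df(e'_c)|^2\Big).$$

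Each term is the energy of three springs of zero rest length: one on each of the two edges, and one on a ray between them. Fix any triangle $T_0$, and *pin* its vertices to any positively oriented triangle in the plane.

**Theorem 10.** *Let $M$ have no chords. For every $\omega\in\mathcal S$, the energy $E_\omega$ has a unique minimizer $f_\omega$ among pinned harmonic mappings, and $f_\omega$ is an immersion. Conversely, every pinned harmonic immersion equals $f_\omega$ for a nonempty convex cone of $\omega\in\mathcal S$.*

The proof is in Appendix C. The energy is quadratic and the constraints are linear equations, so $f_\omega$ is found from one sparse linear system. No inequality is imposed on the mapping, and no valid initial mapping is needed.

## 6 Convex Angular Characterization

Angles are often easier to choose than stiffnesses. Given $\theta\in\mathcal A$, normalize its phase by $\varphi(0)=\pi/4$. Define $f_\theta=u+iv$ by requiring $u$ and $v$ to be harmonic, with
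$$\begin{aligned}
&\lambda_u(t)=0\ \text{ where }\cos\varphi(t)=0, && u(b_n)=0,\quad u(b_1)=1,\\
&\lambda_v(t)=0\ \text{ where }\sin\varphi(t)=0, && v(b_n)=0,\quad v(b_1)=1.
\end{aligned}\tag{5}$$
Thus the boundary rays that $\theta$ declares vertical or horizontal must be mapped to vertical or horizontal segments. By (2), each line of (5) consists of $n$ linear equations in the $n$ boundary values.

**Theorem 11.** *Let $M$ have no chords. For every $\theta\in\mathcal A$, the system (5) has a unique solution $f_\theta$, and it is an immersion. If $\theta$ consists of the angles of a harmonic immersion $f$, then $f_\theta$ is similar to $f$.*

The proof is in Appendix D. The set $\mathcal A$ contains the angles of a Tutte embedding, so the following algorithm always succeeds.

**Algorithm 1** Flattening via the $\mathcal A$ space

1. **Input:** a disk mesh in $\mathbb R^3$ without chords, with corner angles $\theta^*_c\in(0,\pi)$.
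2. Compute the mean value weights.
3. Minimize the strictly convex function $\sum_c(\theta_c-\theta_c^*\ln\theta_c)$ over $\mathcal A$.
4. Solve (5) and **output** $f_\theta$.

If the input is intrinsically flat, then $\theta=\theta^*$, and the output is its isometric layout up to a similarity.

Letting the weights vary as well, we reach all immersions, harmonic or not.

**Corollary 12.** *If $M$ has no chords, the space of all its immersions modulo orientation-preserving similarities is contractible. Any two immersions are joined, up to similarity, by the path obtained by blending their mean value weights and their angles linearly and solving (5).*

*Proof.* The solution of (5) is a continuous function on the convex set of pairs $(w,\theta)$. Taking mean value weights and angles gives a continuous right inverse of it. So the space is a retract of a convex set. $\square$

## 7 Summary and Discussion

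The convex structure found by Levi and Weber does not depend on holomorphic functions. On planar disk meshes, their convex characterization and the boundary principle behind it both have exact counterparts for bounds on singular values. On curved disk meshes without chords, all harmonic immersions are generated from convex data by linear solves, as Tutte embeddings are.

**Limitations.** The homeomorphism in Theorem 5 is defined by a flow, and we have no closed form for it. The theorem needs a flat rest shape. It does not cover positional constraints, or a dilatation bound stronger than the implied one, $(\Sigma-\sigma)/(\Sigma+\sigma)$. Theorems 10 and 11 do not bound distortion. An immersion may overlap itself, including around a boundary vertex. We report no experiments.

**Future work.** An explicit formula for $\mathcal F$ would give bounded distortion projection by convex programming. We also do not know whether Proposition 7 holds for all piecewise linear immersions. If it does, the flow of Appendix B would characterize the full bounded distortion space of a planar mesh.

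## References

- BANCHOFF, T. 1970. Critical points and curvature for embedded polyhedral surfaces. *Amer. Math. Monthly* 77.
- BLOCH, E., CONNELLY, R., AND HENDERSON, D. 1984. The space of simplexwise linear homeomorphisms of a convex 2-disk. *Topology* 23.
- BRIGHT, A., CHIEN, E., AND WEBER, O. 2017. Harmonic global parametrization with rational holonomy. *ACM TOG* 36, 4.
- CHELKAK, D., LASLIER, B., AND RUSSKIKH, M. 2023. Dimer model and holomorphic functions on t-embeddings of planar graphs. *Proc. London Math. Soc.* 126.
- CHEN, R., AND WEBER, O. 2015. Bounded distortion harmonic mappings in the plane. *ACM TOG* 34, 4.
- CHIEN, E., CHEN, R., AND WEBER, O. 2016a. Bounded distortion harmonic shape interpolation. *ACM TOG* 35, 4.
- CHIEN, E., LEVI, Z., AND WEBER, O. 2016b. Bounded distortion parametrization in the space of metrics. *ACM TOG* 35, 6.
- CURTIS, E., INGERMAN, D., AND MORROW, J. 1998. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283.
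- FLOATER, M. 2003a. One-to-one piecewise linear mappings over triangulations. *Math. Comp.* 72.
- FLOATER, M. 2003b. Mean value coordinates. *CAGD* 20.
- FLOATER, M., AND GOTSMAN, C. 1999. How to morph tilings injectively. *J. Comput. Appl. Math.* 101.
- GALASHIN, P. 2024. Amplituhedra and origami, I: Tree level. arXiv:2410.09574.
- GANTMACHER, F., AND KREIN, M. 1950. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, Chapter V.
- GORTLER, S., GOTSMAN, C., AND THURSTON, D. 2006. Discrete one-forms on meshes and applications to 3D mesh parameterization. *CAGD* 23.
- HEFETZ, E., CHIEN, E., AND WEBER, O. 2019. A subspace method for fast locally injective harmonic mapping. *Computer Graphics Forum* 38, 2.
- KARP, S. 2017. Sign variation, the Grassmannian, and total positivity. *J. Combin. Theory A* 145. arXiv:1503.05622.
- KAUSHIK, D., AND AIGERMAN, N. 2026. A Tutte-like theorem for injective flows on meshes. arXiv:2610.30149.
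- KOVALSKY, S., AIGERMAN, N., DAUBECHIES, I., KAZHDAN, M., LU, J., AND STEINERBERGER, S. 2020. Non-convex planar harmonic maps. arXiv:2001.01322.
- LEVI, Z., AND WEBER, O. 2016. On the convexity and feasibility of the bounded distortion harmonic mapping problem. *ACM TOG* 35, 4.
- LÉVY, B., PETITJEAN, S., RAY, N., AND MAILLOT, J. 2002. Least squares conformal maps for automatic texture atlas generation. *ACM TOG* 21, 3.
- LIPMAN, Y. 2012. Bounded distortion mapping spaces for triangular meshes. *ACM TOG* 31, 4.
- LUO, Y. 2019. Spaces of geodesic triangulations of surfaces. arXiv:1910.03070.
- SAWHNEY, R., AND CRANE, K. 2017. Boundary first flattening. *ACM TOG* 37, 1.
- SHEFFER, A., AND DE STURLER, E. 2001. Parameterization of faceted surfaces for meshing using angle-based flattening. *Engineering with Computers* 17.
- SZEGŐ, G. 1939. *Orthogonal Polynomials*. AMS.
- TUTTE, W. 1963. How to draw a graph. *Proc. London Math. Soc.* 13.
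- ZAYER, R., LÉVY, B., AND SEIDEL, H.-P. 2007. Linear angle based parameterization. In *SGP*.

## A Sign Changes of the Ray Curve

The main proofs use three lemmas. Call a triangle *live* for a real function $u$ if $u$ is nonconstant on it, and *dead* otherwise. A corner of a live triangle contains at most one *zero ray*, that is, a ray with $du=0$. Give the corner the *score* $1$ if this ray is interior to it, $\frac12$ if it is an edge, and $0$ if there is none. Dead corners score $0$. Scores have the following properties.

- The scores in a live triangle sum to $1$. Either one vertex has the strictly middle value, or exactly two values are equal.
- Along the ray curve, or around an interior vertex, each end of a maximal interval on which $du\neq0$ contributes $\frac12$. So the total score is at least the number of sign changes.
- Let $u$ be harmonic, and let $x$ be an interior vertex of $M$ on a live triangle. Then $du$ takes both signs around $x$, so the scores at $x$ sum to at least $2$.

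**Lemma 13.** *Let $u$ be harmonic and nonconstant. The total score of the boundary corners is at most $n-2$, and $\lambda_u$ changes sign at most $n-2$ times on any closed interval of length $N$. If $u$ has a dead triangle, these bounds improve to $n-3$ and $n-4$, respectively.*

*Proof.* Let $F'$ be the number of dead triangles, and let $V'$ be the number of interior vertices all of whose triangles are dead. By (1), the boundary score is at most
$$(F-F')-2(V_{\rm int}-V')=n-2-(F'-2V').$$
If $F'=0$, then $V'=0$. If $F'>0$, sum the angles of the dead triangles in any straight-line embedding of $M$. The sum is $\pi F'$. It exceeds $2\pi V'$, because some vertex lies on both a dead and a live triangle. Hence $F'-2V'\ge1$.

Finally, the number of sign changes per period is congruent to $n$ modulo $2$, so a bound of $n-3$ on it implies a bound of $n-4$. $\square$

**Lemma 14.** *Let $f_s$, $0\le s\le 1$, be a continuous family of harmonic mappings whose ray curves never vanish. If one of them is an immersion, then all are.*

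*Proof.* The increment of $\arg\lambda_{f_s}$ over a period is a multiple of $\pi$ and is continuous in $s$. By (2), it equals $(n-2)\pi$ for all $s$. So for every $a\in\mathbb C\setminus\{0\}$, the ray curve of $\langle a,f_s\rangle$ changes sign at least $n-2$ times per period. By Lemma 13, this function has no dead triangle. Hence no triangle degenerates along the family. $\square$

**Lemma 15.** *Let $\varphi$ be a phase, and let $\alpha\in\mathbb R$ be such that no chord has phase $\alpha$ modulo $\pi$. Put $Z=\{t:\varphi(t)\equiv\alpha \pmod \pi\}$. If $u$ is harmonic and nonconstant and $\lambda_u$ vanishes on $Z$, then $\lambda_u$ vanishes nowhere else.*

*Proof.* Call a ray *marked* if its phase is $\alpha$ modulo $\pi$. Define the $\varphi$-score of any corner as above, using marked rays in place of zero rays. The $\varphi$-scores sum to $1$ in every triangle, since the phases of its three corners tile $\mathbb R/\pi\mathbb Z$. They sum to $2$ at every interior vertex, and to $n-2$ over the boundary.

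Now add up each kind of score over the live corners only. Both totals equal the number of live triangles. At a live boundary corner, the score of $u$ is at least the $\varphi$-score, because a marked ray there is a zero ray. At an interior vertex on a live triangle, the live corners have total score at least $2$ and total $\varphi$-score at most $2$. Equality must therefore hold everywhere, which gives two facts.

(a) Every zero ray in a live boundary corner is marked.

(b) At an interior vertex on a live triangle, no dead corner contains a marked ray.

Suppose that an edge $e$ separates a live triangle from a dead one and has an endpoint on the boundary. Then $e$ is a zero ray, so it is marked by (a). It is therefore not a chord, and its other endpoint is interior. This contradicts (b).

Consecutive boundary corners either lie in the same triangle or share an edge with an endpoint on the boundary. So they are all live or all dead. They are all live, since $u$ is nonconstant. The claim now follows from (a). $\square$

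## B Convexity - Proof of Theorem 5

We first prove Propositions 6 and 7, and then construct $\mathcal F$.

**Proof of Proposition 6.** Let $R=\max\rho_f$, so that $R\le\Sigma_f$. Let $Q$ be a real $2\times2$ matrix with operator norm less than $1/R$. The ray curves of $f_0-sQf$, for $0\le s\le1$, never vanish. By Lemma 14, $I-QJ$ is invertible, where $J$ is the Jacobian of $f$ on any triangle.

If $|J\xi|>R|\xi|$ for some $\xi$, we could choose such a $Q$ with $QJ\xi=\xi$, a contradiction. Hence $\Sigma_f=R$. Exchanging $f$ and $f_0$ gives the statement for $\sigma_f$. $\square$

Within one triangle, the most and least stretched directions are perpendicular. The next lemma carries this separation across triangles.

**Lemma 16.** *Let $f$ be an immersion with phase $\varphi$ and with $\sigma_f<\Sigma_f$. For each ray $r$, define $\chi(r)\in[0,\pi/2]$ by*
$$\frac{|df_0(r)|^2}{|df(r)|^2}=\frac{\cos^2\chi(r)}{\sigma_f^2}+\frac{\sin^2\chi(r)}{\Sigma_f^2}.$$
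*Then $\varphi+s\chi$ is a phase whenever $|s|<1$.*

*Proof.* On a triangle with Jacobian $J$, the left side equals $|J^{-1}e^{i\varphi}|^2$. This lies in $[\Sigma_f^{-2},\sigma_f^{-2}]$ for every real $\varphi$. So $y=\cos2\chi$ has the form $A+B\cos2(\varphi-\varphi_0)$, with $B\ge0$ and $|A|+B\le1$. Hence
$$(dy/d\varphi)^2=4(B+A-y)(B-A+y)\le4(1-y^2).$$
It follows that $\chi$ is $1$-Lipschitz in $\varphi$, so $\varphi+s\chi$ is strictly increasing.

The function $\chi$ is continuous and is unchanged when an edge is reversed. Its increments therefore cancel in each triangle and around each interior vertex. $\square$

Let $\ell_t\in W^*$ be the functional $u\mapsto\lambda_u(t)$. The functionals from any one period span $W^*$. When we speak of the span of a set of points, or of a basis of points, we mean their functionals.

Let $S=\{t_1<\dots<t_m\}$, with $t_m<t_{m+1}:=t_1+N$. Call $S$ *indecomposable* if it has no partition into nonempty sets $S',S''$ with $\operatorname{span}S=\operatorname{span}S'\oplus\operatorname{span}S''$. A *completion* of $S$ is a set $C\subset(t_1,t_{m+1})$ that is a basis of $W^*/\operatorname{span}S$.

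**Lemma 17.** *Let $S$ be indecomposable. Then $k_i=|C\cap(t_i,t_{i+1})|$ does not depend on the completion $C$, and every phase $\psi$ satisfies*
$$\psi(t_{i+1})-\psi(t_i)\ge k_i\pi,\qquad i=1,\dots,m.$$

*Proof.* Any two bases are connected by single exchanges. So it suffices to compare completions $C$ and $C'=(C\setminus\{p\})\cup\{q\}$. Let $S'$ consist of the points of $S$ between $p$ and $q$, and put $S''=S\setminus S'$.

By Lemma 13, evaluation on $S\cup C\cup C'$ embeds $W$ as a subspace satisfying (T1). Let $B\subset S$ be any basis of $\operatorname{span}S$. By (T2), the determinants of $B\cup C$ and $B\cup C'$, each listed in increasing order, have the same sign.

Replacing $\ell_p$ by $\ell_q$ in place multiplies the first determinant by the coefficient of $\ell_p$ in the expansion of $\ell_q$ modulo $\operatorname{span}S$. This factor does not depend on $B$. Restoring the order then contributes a factor $-1$ for each point of $B\cup C$ strictly between $p$ and $q$. So the parity of $|B\cap S'|$ does not depend on $B$.

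A single exchange in $B$ changes $|B\cap S'|$ by at most one, so this number is itself constant. Choose $B$ first to extend a basis of $\operatorname{span}S'$, and then to extend a basis of $\operatorname{span}S''$. This gives $\operatorname{rank}S'+\operatorname{rank}S''=\operatorname{rank}S$. Since $t_1\in S''$, indecomposability forces $S'=\emptyset$. Thus $p$ and $q$ lie in the same interval $(t_i,t_{i+1})$, which proves the first claim.

Now take $\alpha$ different, modulo $\pi$, from the $\psi$-phase of every edge and every $t_i$. Let $Z=\{t\in(t_1,t_{m+1}):\psi(t)\equiv\alpha\pmod\pi\}$. By Lemma 15, $S\cup Z$ spans $W^*$, so $Z$ contains a completion. Hence $(t_i,t_{i+1})$ contains at least $k_i$ points of $Z$. The mean of this number over $\alpha\in[0,\pi)$ is $(\psi(t_{i+1})-\psi(t_i))/\pi$. $\square$

**Proof of Proposition 7.** Consider the functionals $\delta\mapsto\pm\langle\lambda_f(t),\lambda_\delta(t)\rangle$, with the plus sign where $\rho_f(t)=\Sigma_f$ and the minus sign where $\rho_f(t)=\sigma_f$. They form a compact set. If (4) has no solution, then $0$ lies in their convex hull. This gives a nonempty set $S=\{t_1<\dots<t_m\}$ within one period, and a relation
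$$\sum_i\mu_i\,\lambda_f(t_i)\,\ell_{t_i}=0\quad\text{in }\mathbb C\otimes W^*. \tag{6}$$
For each $i$, either $\mu_i>0$ and $\rho_f(t_i)=\Sigma_f$, or $\mu_i<0$ and $\rho_f(t_i)=\sigma_f$.

Take $m$ minimal. Then $S$ is indecomposable, since otherwise (6) would hold on each part. Choose a completion $C$. Let $\varphi$ be the phase of $f$, and put
$$\Theta_i=\varphi(t_{i+1})-\varphi(t_i)-k_i\pi .$$
Lemma 17 gives $\Theta_i\ge0$. If $\mu_i\mu_{i+1}<0$, then the function $\chi$ of Lemma 16 equals $0$ at one of $t_i,t_{i+1}$ and $\pi/2$ at the other. Applying Lemma 17 to $\varphi+s\chi$ and letting $s\to\pm1$ gives
$$\Theta_i\ge\pi/2\quad\text{whenever }\mu_i\mu_{i+1}<0. \tag{7}$$

For $\alpha\in[0,2\pi)$, define a vector $c$ on $S\cup C$ with entry $c_i=\mu_i\langle e^{i\alpha},\lambda_f(t_i)\rangle$ at $t_i$, and with zeros on $C$. For almost every $\alpha$, all the $c_i$ are nonzero.

By (6), $c$ is orthogonal to the image of $W$ under evaluation on $S\cup C$. That image has dimension $n-1$, and it satisfies (T1) by Lemma 13. So (T3) gives
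$$n-1\le\overline{\operatorname{var}}(c)=\sum_{i=1}^m k_i+\#\{i<m:(-1)^{k_i}c_ic_{i+1}<0\}. \tag{8}$$

Now choose $\alpha$ uniformly at random. With $\beta=\varphi(t_i)-\alpha$, the number $(-1)^{k_i}c_ic_{i+1}$ has the sign of
$$\mu_i\mu_{i+1}\cos\beta\,\cos(\beta+\Theta_i).$$
If $\mu_i\mu_{i+1}>0$, it is negative with probability at most $\Theta_i/\pi$. If $\mu_i\mu_{i+1}<0$, the probability is at most $|\Theta_i-\pi|/\pi$, which by (7) is again at most $\Theta_i/\pi$. Taking expectations in (8) and using (2), we get
$$n-1\le\sum_{i=1}^m\Big(k_i+\frac{\Theta_i}\pi\Big)=n-2,$$
a contradiction. $\square$

**Proof of Theorem 5.** Let $L_0=\{\delta\in L:\delta(b_1)=0\}$ and $X_1=\{f\in X:f(b_1)=1\}$. Then $X_1$ is open in $f_0+L_0$. Put
$$D(f)=\ln(\Sigma_f/\sigma_f),\qquad \|\delta\|=e_+(\delta)-e_-(\delta).$$

*Step 1: basic properties.* The seminorm $\|\cdot\|$ is a norm on $L_0$. Indeed, $\|\delta\|=0$ forces $\delta_{\bar z}=0$ on all triangles. Then $\delta_z$ agrees across edges, so $\delta=af_0+b$, and the normalization gives $\delta=0$. In the same way, $D$ vanishes on $X_1$ only at $f_0$.

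On $X_1$ we have $\sigma_f\le1\le\Sigma_f$, so all singular values lie in $[e^{-D(f)},e^{D(f)}]$. A nondegenerate limit of immersions is an immersion. Hence the sublevel sets of $D$ in $X_1$ are compact.

*Step 2: a descending vector field.* By Proposition 6, $D$ is the maximum over $(t,t')\in[0,N]^2$ of
$$h_{t,t'}(f)=\ln\rho_f(t)-\ln\rho_f(t').$$
These functions are smooth in $f$, with jointly continuous derivatives. Call $\delta\in L_0$ *descending at $f$* if every $h_{t,t'}$ that attains the maximum has negative derivative in the direction $\delta$. This condition is open in $(f,\delta)$ and convex in $\delta$.

The derivative of $\ln\rho_f(t)$ in the direction $\delta$ is $\operatorname{Re}(\lambda_\delta/\lambda_f)$. Adding $af+b$ to $\delta$, with $a,b\in\mathbb C$, therefore leaves the derivative of $h_{t,t'}$ unchanged. So we may normalize the mapping from Proposition 7 to lie in $L_0$. This gives a descending direction at every $f\ne f_0$.

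Near $f_0$, write $f=f_0+\delta$. The singular values are $|1+\delta_z|\pm|\delta_{\bar z}|$, so $D(f)=\|\delta\|+O(\|\delta\|^2)$. Both $\ln\rho_f(t)$ and its derivative in the direction $\delta$ equal $\operatorname{Re}(\lambda_\delta/\lambda_{f_0})+O(\|\delta\|^2)$, uniformly in $t$. A maximizing $h_{t,t'}$ thus has derivative $\|\delta\|+O(\|\delta\|^2)$ in that direction. So $f_0-f$ is descending for all $f\neq f_0$ close to $f_0$.

A partition of unity now gives a smooth vector field on $X_1$ that is descending away from $f_0$ and equals $f_0-f$ on a ball about $f_0$.

*Step 3: the flow.* Along the flow of this field, $D$ decreases strictly. The rate is bounded away from zero on compact subsets of $X_1\setminus\{f_0\}$. By Step 1, each nonconstant maximal trajectory therefore tends to $f_0$, and $D$ takes every value in $(0,\infty)$ on it exactly once.

Each such trajectory ends along a segment $\{f_0+s\eta: s>0\text{ small}\}$ with $\|\eta\|=1$. Every unit vector $\eta\in L_0$ occurs for exactly one trajectory. The vector $\eta=\eta(f)$ is continuous in $f\ne f_0$, as one sees by flowing into the ball for a fixed time.

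Define $\mathcal G(f)=D(f)\,\eta(f)$ and $\mathcal G(f_0)=0$. This is a continuous bijection $X_1\to L_0$ with $\|\mathcal Gf\|=D(f)$. By invariance of domain, it is a homeomorphism.

*Step 4: restoring the scale.* For $f\in X$, let $\hat f=f/f(b_1)\in X_1$, and set
$$\mathcal Ff=\mathcal G\hat f+\big(\ln f(b_1)+\ln\Sigma_{\hat f}-e_+(\mathcal G\hat f)\big)f_0 .$$
Since $X\cong X_1\times(0,\infty)$ and $L=L_0\oplus\mathbb Rf_0$, this is a homeomorphism. Adding $\kappa f_0$, with $\kappa$ real, adds $\kappa$ to both $e_+$ and $e_-$. Hence $e_+(\mathcal Ff)=\ln\Sigma_f$ and $e_-(\mathcal Ff)=\ln\Sigma_f-D(f)=\ln\sigma_f$. $\square$

## C Springs - Proof of Theorem 10

We prove the converse first, starting from a rigidity statement.

**Lemma 18.** *Let $M$ have no chords, and let $f$ be a harmonic immersion. Let $\delta$ be a harmonic mapping that vanishes on $T_0$ and satisfies $\langle\lambda_f,\lambda_\delta\rangle\ge0$ everywhere. Then $\delta=0$.*

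*Proof.* Let $a\in\mathbb C$ with $\operatorname{Re}a>0$. For $0\le s\le1$, the ray curve of $af+s\delta$ has positive inner product with $\lambda_f$. By Lemma 14, $af+\delta$ is an immersion.

On any triangle, let $J$ be the Jacobian of $\delta\circ f^{-1}$. We have shown that $a\xi+J\xi\ne0$ whenever $\xi\neq0$ and $\operatorname{Re}a>0$. Therefore $\langle J\xi,\xi\rangle\ge0$ for all $\xi$.

Suppose that $\delta$ vanishes on a triangle $T$, and let $x$ be a vertex of $T$ that is interior to $M$. Identify the star of $x$ with its image under $f$, with $x$ at the origin. Extend $\delta$ from the star to the plane by positive homogeneity. Integrating the inequality for $J$ along segments gives
$$\langle\delta(y)-\delta(p),y-p\rangle\ge0\qquad\text{for all }y,p.$$

Take $p$ in the sector spanned by $T$, where $\delta(p)=0$, and scale $p$ to infinity. This yields $\langle\delta(y),p\rangle\le0$ for every neighbor $y$ of $x$. Since $\sum_yw_{xy}\delta(y)=0$, each of these inequalities is an equality. The sector spans the plane, so $\delta$ vanishes on the star of $x$.

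As there are no chords, any two triangles with a common edge share an interior vertex. So the vanishing spreads from $T_0$ to all of $M$. $\square$

We also write $E_\omega(\cdot,\cdot)$ for the bilinear form of the energy. Let $W_T$ be the space of real harmonic functions that vanish on the triangle $T$. Let $g$ be the affine image of a Tutte embedding that satisfies the pins. It is a harmonic immersion.

Affine functions of $g$ take arbitrary values at the vertices of $T$, so $\dim W_T=n-3$. The form $E_\omega$ is positive definite on $W_{T_0}$. So $f_\omega$ exists, is unique, and is continuous in $\omega$. It is the only pinned harmonic mapping $f$ with
$$E_\omega(f,\delta)=0\quad\text{for all }\delta\in\mathbb C\otimes W_{T_0}. \tag{9}$$

*Every pinned harmonic immersion $f$ occurs.* Condition (9) is linear in $\omega$, so its solutions in $\mathcal S$ form a convex cone. Suppose that there are none. Then the functionals $E_\omega(f,\cdot)$ on $\mathbb C\otimes W_{T_0}$ form a convex set that misses $0$. By separation, some $\delta\ne0$ in this space has $E_\omega(f,\delta)\ge0$ for all $\omega\in\mathcal S$.

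A single spring on any boundary ray lies in the closure of $\mathcal S$. Hence $\langle\lambda_f,\lambda_\delta\rangle\ge0$ everywhere, which contradicts Lemma 18.

*Every $f_\omega$ is an immersion.* If $n=3$, then $f_\omega=g$. Let $n\ge4$, and represent a real harmonic function $u$ by
$$\big(\lambda_u(0),\lambda_u(1);\ \lambda_u(1),\lambda_u(2);\ \dots;\ \lambda_u(N-1),\lambda_u(N)\big)\in\mathbb R^{2N}.$$
In these coordinates, $E_\omega$ has a block diagonal matrix $\Omega$ with blocks $\omega^c$. Let $P_T$ be the $2N\times(n-3)$ matrix of a basis of $W_T$. By Lemma 13, its column space satisfies (T1). By (T2), we may choose the basis so that all its maximal minors $p_I(T)$ are nonnegative.

The real harmonic functions that are $E_\omega$-orthogonal to $W_{T_0}$ form a space of dimension $3$. By (9), it is spanned by $1$, $\operatorname{Re}f_\omega$ and $\operatorname{Im}f_\omega$. So $f_\omega$ degenerates on $T$ exactly when some nonzero element of $W_T$ is $E_\omega$-orthogonal to $W_{T_0}$. By the Cauchy–Binet formula, this means that
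$$\det\big(P_T^{\top}\Omega P_{T_0}\big)=\sum_{I,I'}p_I(T)\,\det\Omega_{I,I'}\;p_{I'}(T_0) \tag{10}$$
vanishes.

The minor $\det\Omega_{I,I'}$ is zero unless $I$ and $I'$ take equally many indices from each block. In that case it is a product of entries and determinants of blocks, so it is positive. Hence all terms of (10) are nonnegative, and the set of nonzero terms does not depend on $\omega$.

We have already shown that $g=f_\omega$ for some $\omega\in\mathcal S$, and $g$ degenerates on no triangle. So (10) is positive for every $T$ and every $\omega\in\mathcal S$. Since $\mathcal S$ is connected, every $f_\omega$ is an immersion. $\square$

## D Angles - Proof of Theorem 11

There are no chords, so Lemma 15 applies with $\alpha=\pi/2$ and with $\alpha=0$. A solution of either homogeneous system in (5) has an additional zero of its ray curve at $t=0$, where $\varphi=\pi/4$. It is therefore constant, and hence zero. So both square systems are nonsingular.

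The points $t\in(0,N)$ that appear in (5) are the solutions of $\varphi(t)=j\pi/2$, for $j=1,\dots,2n-4$. They depend continuously on $\theta$. Hence $f_\theta$ is continuous in $\theta$, and also in the weights.

By Lemma 15, $\lambda_u$ vanishes only where $\cos\varphi=0$, and $\lambda_v$ vanishes only where $\sin\varphi=0$. So the ray curve of $f_\theta$ never vanishes.

Let $f$ be a harmonic immersion, normalized by a similarity so that $f(b_n)=0$ and $f(b_1)=1+i$. Let $\theta$ be its angles. Then $\lambda_f=|\lambda_f|e^{i\varphi}$, so $f$ solves (5) and $f_\theta=f$. In particular, $f_\theta$ is an immersion when $\theta$ consists of the angles of a Tutte embedding. Since $\mathcal A$ is convex, Lemma 14 shows that $f_\theta$ is an immersion for every $\theta\in\mathcal A$. $\square$
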